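# Does Memorization Need a Smooth Prior? Entropy Bounds the Fisher Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the overparameterized Bayesian linear model, Cheng and Barber showed that memorization is necessary when the noise variance is small compared with the reciprocal of the Fisher information of $X\theta$. We ask how large this Fisher information can be when the prior is rough and the design is Gaussian. In proportional asymptotics we prove a reverse Stam inequality: variance and entropy bound the Fisher information from above, with no smoothness assumption, and with optimal constant and exponent. For priors that may be singular, we find the sharp energy dimension that guarantees finite Fisher information from $n$ samples. It is $n+4$ for bounded priors and $2n+4$ for priors with finite variance. Below that dimension, we determine the worst-case exponent of the optimal training error.

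## 1 Introduction

When must an accurate predictor fit its training data to below the noise level? Cheng and Barber (2026) study this question in the model

$$y=X\theta+\mathsf N(0,\sigma^2I_n),\qquad \theta\sim\pi\ \text{ on }\mathbb R^d,\qquad d\ge n.$$

Writing $p$ for the density of $X\theta$ given $X$, they identify two parameters of a centered prior:

$$\mathsf J_\pi=\tfrac1n\,\mathbb E\big[\|\nabla\log p(X\theta)\|^2\mid X\big],\qquad \mathsf V_\pi=\tfrac1n\,\mathbb E\big[\|X\theta\|^2\mid X\big].$$

Memorization is necessary when $\sigma^2\ll\mathsf J_\pi^{-1}$, and overfitting is harmful when $\sigma^2\gg\mathsf V_\pi$.

The first threshold looks fragile, because Fisher information measures smoothness. If $d=n$, the uniform prior on a cube has $\mathsf J_\pi=\infty$, and small ripples on a Gaussian density can make $\mathsf J_\pi$ arbitrarily large. Neither prior has low-dimensional structure. This raises the question we study: *in an overparameterized model with random design, how large can $\mathsf J_\pi$ be if the prior is not smooth?*

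We find that the $d-n$ unobserved directions supply the missing smoothness. Let $X$ be Gaussian with $d/n\to\gamma>1$, and let $\pi$ have a density $f$. Suppose that $\|\theta\|^2$ concentrates at $V$ and that the *pointwise entropy power*

$$\mathsf N_\pi(\theta)=\frac{d}{2\pi e}\,f(\theta)^{-2/d}$$

concentrates at $N$. With this scaling, an isotropic Gaussian has $N=V$. Under integrability conditions that involve no derivatives, we prove

$$\boxed{\ \mathsf J_\pi\mathsf V_\pi\ \le\ \frac{\gamma}{\gamma-1}\Big(\frac VN\Big)^{\gamma/(\gamma-1)}+o_P(1).\ }\tag{1}$$

The bound is attained for every $\gamma>1$ and every $0<N\le V$. Stam's inequality bounds Fisher information from below in terms of entropy, and (1) is a bound in the opposite direction. It gives the largest possible ratio between the two thresholds of Cheng and Barber. In particular, that ratio is bounded over all isotropic log-concave priors.

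We also give a finite-sample bound that requires no density and does not involve $d$. From it we obtain sharp low-noise rates for the training error.

### 1.1 Related work

The necessity of memorization was studied by Feldman (2020) in classification and by Cheng, Duchi and Kuditipudi (2022) in linear regression. Cheng and Barber (2026) treat priors with positive differentiable densities. They evaluate $\mathsf J_\pi$ for Gaussian priors and bound it for a Gaussian mixture by convexity. That argument, like the inequality of Zamir (1998) for linear maps, transfers smoothness that the prior already has.

The smoothing effect of generic projections goes back to Marstrand (1954). Peres and Schlag (2000) show that almost every $n$-dimensional projection of a measure of finite $s$-energy has $(s-n)/2$ derivatives in $L^2$. Second derivatives in turn control Fisher information (Glaeser, 1963; Lions and Villani, 1995; Bobkov, Chistyakov and Götze, 2014). Qualitative finiteness for bounded priors with $s\ge n+4$ can be assembled from these results. Our contributions in that direction are bounds uniform in $n$ and $d$, the dependence on tails, and optimality.

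For product priors, the training error at a fixed noise level has a known limit (Reeves and Pfister, 2016; Barbier et al., 2017). These results let $n\to\infty$ with $\sigma$ fixed. The parameter $\mathsf J_\pi$ requires $\sigma\to0$ first, and they bound it only from below. We borrow from Reeves and Pfister the idea of treating one observation as a random projection of the posterior given the others. Our second-moment calculations follow Sudakov (1978), Diaconis and Freedman (1984) and Reeves (2016). The last of these uses a weighted Cauchy–Schwarz argument like that of our Lemma 13 to bound relative entropy after noise is added. We know of no earlier bound of the form (1).

## 2 Main results

### 2.1 Problem setup

**Model.** Throughout, $X\in\mathbb R^{n\times d}$ has i.i.d. $\mathsf N(0,1)$ entries, and $\pi$ has a finite second moment and does not depend on $X$. Rows with covariance $\Sigma\succ0$ are covered by replacing $\theta$ with $\Sigma^{1/2}\theta$. The Bayes estimator is $\hat\theta_{\mathsf B}=\mathbb E[\theta\mid X,y]$. The training error and excess prediction error of an estimator are

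$$\mathsf{Train}(\hat\theta)=\tfrac1n\mathbb E\big[\|X\hat\theta-y\|^2\mid X\big],\qquad \mathsf{Cost}(\hat\theta)=\mathbb E\big[\|\hat\theta-\theta\|^2-\|\hat\theta_{\mathsf B}-\theta\|^2\mid X\big].$$

**Fisher information of a rough prior.** Let $\phi_t$ be the $\mathsf N(0,tI)$ density in the relevant dimension. For a finite measure $\nu$ of mass $|\nu|$, set

$$p_t(y)=\int\phi_t(y-X\theta)\,\nu(d\theta),\qquad \mathsf J_\nu(t)=\frac1n\int\frac{\|\nabla p_t\|^2}{p_t}.$$

We define $\mathsf J_\pi$ as the increasing limit of $\mathsf J_\pi(t)$ as $t\downarrow0$. By convexity and lower semicontinuity, this is the usual Fisher information of $X\theta$ divided by $n$, possibly infinite. Tweedie's formula and Stam's convolution inequality give

$$\mathsf{Train}(\hat\theta_{\mathsf B})=\sigma^4\,\mathsf J_\pi(\sigma^2)\le\frac{\sigma^4}{\mathsf J_\pi^{-1}+\sigma^2}.\tag{2}$$

We write $\theta,\theta'$ for independent draws from the prior and $\mathbb B(c,r)$ for an open ball. Unless stated otherwise, $C$ denotes an absolute constant.

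### 2.2 A finite-sample bound for arbitrary priors

Our first result shows that, for a bounded prior, large Fisher information requires independent draws from the prior to come close together.

**Theorem 1.** *Let $\nu$ be a finite measure on $\{\|\theta\|\le L\}$, let $0<t\le L^2$, and put $D=(\|\theta-\theta'\|^2+2t)^{1/2}$. For all $n,d\ge1$ and $0<r\le L$,*

$$\mathbb E\,\mathsf J_\nu(t)\le C\,\frac{|\nu|}{r^2}\log\frac{eL}{r}+C\Big((3L)^n\iint_{D<r}D^{-n-4}\,d\nu\,d\nu\Big)^{1/2}.$$

The factor exponential in $n$ multiplies only the close pairs, so a small-ball estimate can absorb it.

**Corollary 2.** *Suppose $\|\theta\|\le L$ and $\mathbb P(\|\theta-\theta'\|\le r)\le(r/\rho)^s$ for all $r>0$, where $s\ge n+5$. Then*

$$\mathbb E\,\mathsf J_\pi\le\frac{C}{L^2}\cdot\frac{s}{s-n}\Big(\frac{9L}{\rho}\Big)^{2s/(s-n)}\log\frac{9L}{\rho}.$$

### 2.3 Training error of the Bayes estimator at low noise

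Now fix $n$ and $d$. For $n<s<d$ and $2\le q\le\infty$, let $\mathcal P(s,q)$ be the class of priors with

$$\mathcal E_s(\pi):=\mathbb E\|\theta-\theta'\|^{-s}<\infty\qquad\text{and}\qquad\|\theta\|\in L^q(\pi).$$

Finiteness of the $s$-energy $\mathcal E_s$ is a standard way to say that $\pi$ has dimension at least $s$. Define

$$\beta_*=\frac{s-n}{2+n/q}.$$

**Theorem 3.**

1. *Let $\pi\in\mathcal P(s,q)$ and $0<\beta\le2$. If $\beta<\beta_*$, or if $\beta=\beta_*$ and $q=\infty$, then $\mathbb E\,\mathsf{Train}(\hat\theta_{\mathsf B})=O(\sigma^{2+\beta})$ as $\sigma\to0$.*
2. *For every $\beta>\beta_*$ and $\varepsilon>0$, there is a prior $\pi\in\mathcal P(s,q)$ with a density such that, with probability at least $1-\varepsilon$ over $X$,*
$$\limsup_{\sigma\to0}\ \sigma^{-2-\beta}\,\mathsf{Train}(\hat\theta_{\mathsf B})=\infty.$$

Every prior in these classes therefore forces memorization at low noise, since its optimal training error is $o(\sigma^2)$. The rate $\sigma^4$ requires more. Taking $\beta=2$ shows that $\mathbb E\,\mathsf J_\pi<\infty$ throughout $\mathcal P(s,q)$ when

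$$s>n+4+\frac{2n}{q},$$

and that this fails under the reverse strict inequality.

### 2.4 A reverse Stam inequality

We next obtain the optimal constant in high dimensions.

**Assumption A.** As $n\to\infty$, $d/n\to\gamma\in(1,\infty)$. The priors $\pi=\pi(n)$ have densities $f$, and for fixed $B<\infty$ and $q>\max\{2,2/(\gamma-1)\}$,

$$\int f^2\le(Bd)^{d/2},\qquad\mathbb E\|\theta\|^q\le B.$$

The first condition has the scaling of a product density with coordinates of size $d^{-1/2}$. The constant $B$ does not enter the limiting bound.

**Theorem 4.** *Under Assumption A, let*

$$\mathsf S_\pi=\frac{\gamma}{\gamma-1}\,\mathbb E\Big[\|\theta\|^{2/(\gamma-1)}\,\mathsf N_\pi(\theta)^{-\gamma/(\gamma-1)}\Big].$$

*Then $\mathbb E(\mathsf J_\pi-\mathsf S_\pi)_+\to0$.*

**Corollary 5.** *Suppose in addition that $\|\theta\|^2\to V$ and $\mathsf N_\pi(\theta)\to N$ in probability, where $0<N\le V$. Put*

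$$\sigma_*^2=\Big(1-\frac1\gamma\Big)V\Big(\frac NV\Big)^{\gamma/(\gamma-1)}.$$

*Then $\mathsf V_\pi\to V$ in probability and $\mathsf J_\pi\le\sigma_*^{-2}+o_P(1)$. For every $\gamma>1$ and $0<N\le V$, some such sequence of priors has $\mathsf J_\pi\to\sigma_*^{-2}$ in probability.*

### 2.5 The tradeoff between training error and prediction error

Let $\lambda=\|X\|^2/n$, which converges to $(1+\sqrt\gamma)^2$. Cheng and Barber (2026, Section 2.2) prove, without using smoothness, that

$$\mathsf{Cost}(\hat\theta)\ge\lambda^{-1}\Big(\sqrt{\mathsf{Train}(\hat\theta)}-\sqrt{\mathsf{Train}(\hat\theta_{\mathsf B})}\Big)^2.\tag{3}$$

**Corollary 6.** *In the setting of Corollary 5, fix $0<a<\sigma_*^2$. With probability tending to one over $X$, the following holds simultaneously for all $\sigma^2>0$ and all estimators:*

$$\mathsf{Train}(\hat\theta)\ge\frac{\sigma^4}{a+\sigma^2}\quad\Longrightarrow\quad\mathsf{Cost}(\hat\theta)\ge\lambda^{-1}\Big(\sqrt{\mathsf{Train}(\hat\theta)}-\frac{\sigma^2}{\sqrt{a+\sigma^2}}\Big)^2.$$

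*For each $a>\sigma_*^2$, this fails for some sequence of priors with the same $\gamma,V,N$.*

*Proof.* The first claim follows from (2), (3) and Corollary 5. For the extremal priors and $a>\sigma_*^2$, we have $\mathsf J_\pi>1/a$ with probability tending to one. On that event, for small enough $\sigma$, the Bayes estimator has training error greater than $\sigma^4/a$ and cost zero. ∎

## 3 Examples with differing levels of regularity

In this section $d/n\to\gamma\in(1,\infty)$. If $\pi$ has covariance $VI_d/d$, the Cramér–Rao inequality gives the lower bound

$$\mathsf J_\pi\ge\frac{d}{nV}\operatorname{Tr}\big((XX^\top)^{-1}\big)=\frac{\gamma}{(\gamma-1)V}+o_P(1).\tag{4}$$

### 3.1 Product priors with rough densities

**Proposition 7.** *Let $\theta_j=\xi_j/\sqrt d$, where the $\xi_j$ are i.i.d. and centered, with variance $V$, differential entropy $H$, a density in $L^2$, and a finite moment of some order $q>\max\{2,2/(\gamma-1)\}$. Then (1) holds with $N=e^{2H}/(2\pi e)$.*

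For the uniform prior on a cube, $V/N=\pi e/6$. At $\gamma=2$ this gives

$$2-o_P(1)\le\mathsf J_\pi\mathsf V_\pi\le4.06+o_P(1),$$

although the prior itself has infinite Fisher information.

### 3.2 Log-concave priors

**Proposition 8.** *There is an absolute constant $C$ such that, for every sequence of centered log-concave priors with covariance $I_d/d$,*

$$\frac{\gamma}{\gamma-1}-o_P(1)\le\mathsf J_\pi\mathsf V_\pi\le\frac{\gamma}{\gamma-1}\,C^{\gamma/(\gamma-1)}+o_P(1).$$

These priors include the uniform measures on isotropic convex bodies. For all of them, the thresholds for necessary and for harmful overfitting agree up to a factor depending only on $\gamma$.

### 3.3 Singular priors

**Proposition 9.** *Let $\theta_j=\xi_j/\sqrt d$ with i.i.d. $\xi_j\in[-1,1]$. Suppose $\mathbb P(|\xi_1-\xi_2|\le r)\le(r/\rho_0)^\alpha$ for all $r>0$, where $0<\alpha\le1$. If $\alpha\gamma>1$, then $\limsup_n\mathbb E\,\mathsf J_\pi<\infty$.*

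For example, coordinates drawn from the middle-thirds Cantor distribution give bounded Fisher information as soon as $\gamma>\log3/\log2$.

### 3.4 Extremal Gaussian mixtures

The priors attaining (1) are smooth. They have as many Gaussian clusters as $n$ noiseless observations can distinguish.

**Proposition 10.** *Let $0<N<V$ and $a=V(N/V)^{\gamma/(\gamma-1)}$. There are deterministic centers $c_1,\dots,c_M$, with $n^{-1}\log M\to\frac12\log(V/a)$, such that*

$$\pi=\frac1M\sum_{i=1}^M\mathsf N(c_i,aI_d/d)$$

*satisfies Assumption A and, in probability,*

$$\|\theta\|^2\to V,\qquad\mathsf N_\pi(\theta)\to N,\qquad\mathsf J_\pi\to\frac{\gamma}{(\gamma-1)a}.$$

## 4 Examining the Fisher information one observation at a time

Both upper bounds rest on a reduction to scalar projections. In this section, $\nu$ is a finite measure on $\{\|\theta\|\le L\}$, $0<t\le L^2$, and $D$ is as in Theorem 1. For $x\sim\mathsf N(0,I_d)$, define

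$$g_\nu(y)=\int\phi_t(y-x^\top\theta)\,\nu(d\theta),\qquad\mathsf F(g)=\int_{\mathbb R}\frac{g'^2}{g},\qquad K_r(\nu)=\iint_{D<r}D^{-5}\,d\nu\,d\nu.$$

Take $x$ to be the last row of $X$, and let $X'$ consist of the other rows. For $z\in\mathbb R^{n-1}$, put

$$\nu_z(d\theta)=\phi_t(z-X'\theta)\,\nu(d\theta).$$

This is an unnormalized posterior. It is independent of $x$, and $\int|\nu_z|\,dz=|\nu|$. We have

$$\int\frac{(\partial_np_t)^2}{p_t}=\int\mathsf F(g_{\nu_z})\,dz.\tag{5}$$

Since the rows are exchangeable, $\mathsf J_\nu(t)$ is the average of $n$ random variables, each distributed as (5). When $n=1$, there is no integral over $z$.

### 4.1 Fisher information of a scalar projection

The first scalar bound holds for every bounded measure.

**Lemma 11.** *For $0<r\le L$,*

$$\mathbb E\,\mathsf F(g_\nu)\le C\,\frac{|\nu|}{r^2}\log\frac{eL}{r}+C\sqrt{L\,K_r(\nu)}.$$

The second supplies the sharp constant. If no ball of radius $\sqrt a$ carries appreciable mass, the projection has Fisher information at most about that of $\mathsf N(0,a)$.

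**Lemma 12.** *Given $L,a,K,\varepsilon>0$, there is $\delta>0$, independent of $d$ and $t$, with the following property. If $\mu$ is a probability measure on $\{\|\theta\|\le L\}$ with*

$$\iint D^{-5}\,d\mu\,d\mu\le K\qquad\text{and}\qquad\sup_c\mu\big(\mathbb B(c,\sqrt a)\big)\le\delta,$$

*then $\mathbb E(\mathsf F(g_\mu)-1/a)_+\le\varepsilon$.*

### 4.2 From the posterior back to the prior

To apply these lemmas to $\nu_z$, we need to count close pairs under the posterior.

**Lemma 13.** *For every $r>0$,*

$$\mathbb E\int\sqrt{K_r(\nu_z)}\,dz\le\Big((3L)^{n-1}\iint_{D<r}D^{-n-4}\,d\nu\,d\nu\Big)^{1/2}.$$

## 5 Discussion

Under an overparameterized Gaussian design, the memorization threshold $\mathsf J_\pi^{-1}$ needs no smoothness of the prior to stay away from zero. Variance and entropy bound it from below, and Corollary 5 gives the best such bound.

Two questions remain. First, our proofs use Gaussian rows, and we do not know the widest class of designs for which (1) holds.

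Second, Theorem 3 is sharp when dimension is measured by energy. One could instead require a bounded prior to satisfy $\sup_c\pi(\mathbb B(c,r))=O(r^s)$. Then $s>n+4$ still gives finite Fisher information. The uniform measure on an $s$-dimensional sphere shows that $s=n+3$ does not, because its orthogonal projections have density proportional to $(1-\|y\|^2)_+^{(s-n-1)/2}$. We leave open the exact threshold under this stronger condition.

## A Technical lemmas

We use the following standard facts.

**(F1) Convexity.** The function $(u,v)\mapsto\|u\|^2/v$ is convex and homogeneous. Hence $\mathsf J_{\sum_j\nu_j}(t)\le\sum_j\mathsf J_{\nu_j}(t)$ and $\mathsf J_\nu(t)\le|\nu|/t$. Likewise, a probability mixture of scalar Gaussians with variances at least $a$ has $\mathsf F\le1/a$.

**(F2) Stam's convolution inequality** (Stam, 1959). The function $\mathsf J_\pi(t)^{-1}-t$ is nondecreasing. Together with $X\hat\theta_{\mathsf B}-y=\sigma^2\nabla\log p_{\sigma^2}(y)$, this gives (2).

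**(F3) Volume.** The unit ball of $\mathbb R^k$ has volume $\omega_k\le(2\pi e/k)^{k/2}$.

**(F4) Wishart limits** (Bai and Silverstein, 2010). If $d/n\to\gamma>1$, then $\|(XX^\top/d)^{-1}\|=O_P(1)$ and $n^{-1}\operatorname{Tr}((XX^\top/d)^{-1})\to\gamma/(\gamma-1)$ in probability.

**(F5) Random coding** (Cover and Thomas, 2006, Chapter 9). Draw $M$ codewords independently from $\mathsf N(0,bI_n)$, choose one uniformly, and add $\mathsf N(0,aI_n)$ noise. If $\limsup n^{-1}\log M<\frac12\log(1+b/a)$, then nearest-codeword decoding has error probability tending to zero, averaged over the codewords.

The next lemma is a maximal-function form of Glaeser's inequality. For $0<\ell\le\infty$, let

$$\mathcal M_\ell u(y)=\sup_{0<h\le\ell}\frac1h\int_{y-h}^{y+h}|u|,$$

where $h$ is always finite. The Hardy–Littlewood theorem gives $\|\mathcal M_\ell u\|_2\le C\|u\|_2$.

**Lemma 14.** *If $g\in C^2(\mathbb R)$ is positive, then $g'^2/g\le4g/\ell^2+4\mathcal M_\ell g''$ pointwise.*

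*Proof.* Taylor's formula in the direction of decrease gives $0\le g-h|g'|+h^2\mathcal M_\ell g''$ for $0<h\le\ell$. Choose $h=\min\{\ell,(g/\mathcal M_\ell g'')^{1/2}\}$, taking a limit if this is infinite. Then $|g'|\le2g/h$. ∎

## B Proofs for Section 2

Lemmas 11–13 are proved in Appendix D, independently of this section.

### B.1 Proof of Theorem 1

In (5), apply Lemma 11 to $\nu_z$ conditionally on $X'$. Integrate over $z$ and $X'$, using $\int|\nu_z|\,dz=|\nu|$ for the first term and Lemma 13 for the second. ∎

### B.2 Proof of Corollary 2

Integration by parts in the distribution function of $\|\theta-\theta'\|$ gives

$$\mathbb E\big[\|\theta-\theta'\|^{-n-4};\ \|\theta-\theta'\|<r\big]\le\frac{s}{s-n-4}\,\rho^{-s}r^{s-n-4}.\tag{6}$$

The hypotheses force $\rho\le2L$, so $r=L(\rho/9L)^{s/(s-n)}$ is at most $L$. For this $r$, multiplying the right side of (6) by $(3L)^n$ gives at most $s3^n9^{-s}r^{-4}\le r^{-4}$. Since $D\ge\|\theta-\theta'\|$, Theorem 1 yields $\mathbb E\,\mathsf J_\pi(t)\le Cr^{-2}\log(eL/r)$. Let $t\downarrow0$. ∎

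### B.3 Proof of Theorem 3

In this proof, constants may depend on all fixed parameters and on the prior.

**Part I: The upper bound.** Let $t=\sigma^2\le1$. Let $\nu$ be a restriction of $\pi$ supported in a ball of radius $L\ge1$ about the origin. We claim that, for $0<r\le1$,

$$\sigma^2\,\mathbb E\,\mathsf J_\nu(\sigma^2)\le C\Big(\frac\sigma r\Big)^\beta\Big[|\nu|\log\frac{eL}r+L^{n/2}r^{(s-n)/2}\Big].\tag{7}$$

If $r\le\sigma$, this follows from $\mathsf J_\nu(t)\le|\nu|/t$.

Suppose $r>\sigma$. Then $(\sigma/r)^2\le(\sigma/r)^\beta$. Also $2\beta\le s-n$ and $D\ge\max\{\sigma,\|\theta-\theta'\|\}$, so on $\{D<r\}$,

$$D^{-n-4}\le\sigma^{2\beta-4}\,r^{s-n-2\beta}\,\|\theta-\theta'\|^{-s}.$$

Theorem 1 and $\mathcal E_s(\pi)<\infty$ now give (7).

If $q=\infty$, take $\nu=\pi$ and $r=1$. Otherwise, split $\pi$ into its restrictions $\nu_j$ to the closed unit ball ($j=0$) and the shells $2^{j-1}<\|\theta\|\le2^j$. Markov's inequality gives $|\nu_j|\le C2^{-jq}$. Apply (7) with $L=2^j$ and $r=L^{-(n+2q)/(s-n)}$. By (F1),

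$$\sigma^2\,\mathbb E\,\mathsf J_\pi(\sigma^2)\le C\sigma^\beta\sum_{j\ge0}(1+j)\,2^{-jq(1-\beta/\beta_*)}=O(\sigma^\beta).$$

The first assertion follows from (2).

**Part II: Construction of the prior.** Fix $b\in(\beta_*,\beta)$. Let $\delta$ be the least singular value of the first $n$ columns of $X$. It is positive almost surely, so we can choose $j_0\ge1$ such that

$$\|X\|\le2^{j_0}\delta\tag{8}$$

with probability at least $1-\varepsilon$. For $j\ge j_0$, set

$$r_j=2^{-j},\qquad\rho_j=\frac{r_j}{4j^2},\qquad\ell_j=j^{-2}2^{bj/q},\qquad m_j\propto2^{-bj},\qquad\sum_jm_j=1.$$

Inside $\mathbb R^n\times\{0\}\subset\mathbb R^d$, place the cubes

$$Q_j=[0,\ell_j]^n+\Big(\ell_j+3\sum_{j_0\le i<j}\ell_i\Big)e_1.$$

For $i\ne j$, their distance is at least $i^{-2}+j^{-2}$. Let $\Lambda_j\subset Q_j$ be a cubic grid of spacing $r_j$ with at least $(\ell_j/r_j)^n$ points. Let $\pi_j$ be uniform on the union of the $d$-dimensional balls of radius $\rho_j$ centered on $\Lambda_j$, and put $\pi=\sum_jm_j\pi_j$.

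If $q=\infty$, the support is bounded. If $q<\infty$, then $\|\theta\|\le C\ell_j$ under $\pi_j$, and so $\mathbb E\|\theta\|^q\le C\sum_jj^{-2q}<\infty$.

A ball has finite $s$-energy because $s<d$, and $\sum_{v\in\mathbb Z^n\setminus\{0\}}\|v\|^{-s}<\infty$ because $s>n$. Thus $\mathcal E_s(\pi_j)\le C|\Lambda_j|^{-1}\rho_j^{-s}$, and

$$m_j^2\,\mathcal E_s(\pi_j)\le Cj^C\,2^{j(s-n-2b-nb/q)}.$$

This is summable since $b>\beta_*$. Pairs from different components contribute at most $\sum_{i,j}m_im_j(2j^2)^s<\infty$. Hence $\pi\in\mathcal P(s,q)$.

**Part III: The lower bound.** Fix $X$ satisfying (8). Take $\sigma=\rho_j$ and $\eta=r_j/j$, and let $P$ be the law of $y$. Let $S$ be the $\eta$-neighborhood of $X\Lambda_j$, and let $S'=S+3\eta e_1$.

The points of $X\Lambda_j$ are $\delta r_j$-separated, so $S$ and $S'$ are disjoint for large $j$. Since $\eta/\rho_j\to\infty$, component $j$ gives $S$ mass $(1-o(1))m_j$, and gives $S'$ mass $o(m_j)$.

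By (8), the image of any other component $i$ has distance from $X\Lambda_j$ at least

$$\delta(i^{-2}+j^{-2})-\|X\|\rho_i\ge\delta j^{-2}.$$

Gaussian tails show that these components together give $S'$ mass $o(m_j)$. Therefore $P(S)\ge(1-o(1))m_j$ and $P(S')=o(m_j)$.

On the other hand, the triangle inequality in $L^2(S)$ gives

$$\sqrt{P(S)}-\sqrt{P(S')}\le\big\|\sqrt{p_{\sigma^2}}-\sqrt{p_{\sigma^2}}(\cdot+3\eta e_1)\big\|_2\le\frac{3\eta}{2}\sqrt{n\,\mathsf J_\pi(\sigma^2)}.$$

Along $\sigma=\rho_j$, we obtain $\mathsf{Train}(\hat\theta_{\mathsf B})\ge C^{-1}\sigma^2m_j/j^2=\sigma^{2+b+o(1)}$. Since $b<\beta$, the second assertion follows. ∎

### B.4 Proof of Theorem 4

By monotone convergence, it suffices to prove the claim with $\mathsf J_\pi(t)$ in place of $\mathsf J_\pi$, for an arbitrary sequence $t=t_n\in(0,1]$. Write

$$\Psi(v,w)=\frac\gamma{\gamma-1}\,v^{1/(\gamma-1)}w^{\gamma/(\gamma-1)},$$

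so that $\mathsf S_\pi=\mathbb E\,\Psi(\|\theta\|^2,1/\mathsf N_\pi(\theta))$. Fix $\varepsilon>0$.

**Part I: Close pairs.** The density of $\theta-\theta'$ is bounded by $\int f^2$. By (F3), inequality (6) therefore holds with $s=d$ and $\rho=(2\pi eB)^{-1/2}$.

Choose $b$ with $1/(\gamma-1)<b<q/2$. For large $n$, we have $n-b(d-n-4)\le-2$. Hence there is a constant $r_0\in(0,1)$ such that, for all large $n$ and all $L\ge1$, the choice $r=r_0L^{-b}$ gives

$$(3L)^n\iint_{D<r}D^{-n-4}\,d\pi\,d\pi\le4^{-n}L^{-2}.\tag{9}$$

By Theorem 1, every restriction $\nu$ of $\pi$ to a subset of $\{\|\theta\|\le L\}$ satisfies

$$\mathbb E\,\mathsf J_\nu(t)\le C_1|\nu|L^{2b}\log(eL)+C2^{-n}/L,\tag{10}$$

where $C_1$ depends only on $\gamma,B,b$.

**Part II: Reduction to finitely many pieces.** Apply (10) to dyadic shells. The shell of outer radius $2^j$ has mass at most $B2^{-(j-1)q}$, and $q>2b$. So we can fix $L\ge1$ such that the restriction of $\pi$ to $\{\|\theta\|>L\}$ has expected Fisher information at most $\varepsilon+o(1)$.

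Markov's inequality applied to $f(\theta)$ gives

$$\mathbb P\big(1/\mathsf N_\pi(\theta)>w\big)\le(2\pi eB/w)^{d/2}.\tag{11}$$

Put $w_0=4\pi eB$. By (10) and (11), the restriction to $\{\|\theta\|\le L,\ 1/\mathsf N_\pi(\theta)>w_0\}$ contributes $o(1)$.

Partition $[0,L^2]\times[0,w_0]$ into finitely many nondegenerate rectangles on which $\Psi$ oscillates by at most $\varepsilon$. For a rectangle with upper corner $(v,w)$, let $A$ be the set of $\theta$ for which $(\|\theta\|^2,1/\mathsf N_\pi(\theta))$ lies in it, and let $\nu=\pi|_A$. The sum of $|\nu|\Psi(v,w)$ over the rectangles is at most $\mathsf S_\pi+\varepsilon$. By (F1), and since $\varepsilon$ is arbitrary, it remains to show that

$$\mathbb E\big(\mathsf J_\nu(t)-|\nu|/a\big)_+\to0\qquad\text{for each fixed }0<a<1/\Psi(v,w).\tag{12}$$

**Part III: The posterior does not concentrate in a small ball.** Put $U_z=\sup_c\nu_z(\mathbb B(c,\sqrt a))$. We claim that

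$$\mathbb E\int U_z\,dz\to0.\tag{13}$$

The supremum can be taken over rational centers, so there is a measurable choice $c(X',z)$ attaining at least half of it. With $\zeta$ an independent standard Gaussian vector, the left side of (13) is at most

$$2\,\mathbb P\Big(\theta\in A,\ \big\|\theta-c(X',X'\theta+\sqrt t\,\zeta)\big\|^2<a\Big).$$

Let $\Pi$ be the orthogonal projection onto the row space of $X'$. For each $\theta\ne0$, the ratio $\|\Pi\theta\|^2/\|\theta\|^2$ has the $\mathrm{Beta}(\frac{n-1}2,\frac{d-n+1}2)$ law, which concentrates at $1/\gamma$. For any fixed $v'>v$, we may therefore add the condition $\|\Pi\theta\|^2\le v'/\gamma$ at a cost of $o(1)$.

Condition on $X'$ and $\zeta$. The center $c$ is then a function of $\Pi\theta$. By Fubini's theorem, the resulting set of $\theta$ has volume at most

$$\omega_{n-1}(v'/\gamma)^{(n-1)/2}\cdot\omega_{d-n+1}\,a^{(d-n+1)/2}.$$

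On $A$, we have $f\le(dw/2\pi e)^{d/2}$. By (F3), the probability of this set is at most

$$w^{d/2}\Big(\frac{v'd}{\gamma(n-1)}\Big)^{(n-1)/2}\Big(\frac{ad}{d-n+1}\Big)^{(d-n+1)/2}.$$

Its $(2/n)$-th power converges to

$$w^\gamma v'\Big(\frac{a\gamma}{\gamma-1}\Big)^{\gamma-1}=\big(a\Psi(v',w)\big)^{\gamma-1}.$$

This is less than one for $v'$ close to $v$, which proves (13).

**Part IV: Applying the scalar bounds.** Let $r=r_0L^{-b}$. Lemma 13 and (9) give

$$\mathbb E\int\sqrt{K_r(\nu_z)}\,dz\to0.\tag{14}$$

Fix $\varepsilon'>0$, and take $\delta$ from Lemma 12 with $K=1+r^{-5}$ and tolerance $\varepsilon'$. Call $(X',z)$ good if $K_r(\nu_z)\le|\nu_z|^2$ and $U_z\le\delta|\nu_z|$.

For a good pair, Lemma 12 applies to $\nu_z/|\nu_z|$. By homogeneity,

$$\mathbb E_x\big(\mathsf F(g_{\nu_z})-|\nu_z|/a\big)_+\le\varepsilon'|\nu_z|.$$

For any other pair, $|\nu_z|\le\sqrt{K_r(\nu_z)}+U_z/\delta$. Lemma 11, (13) and (14) show that these pairs contribute $o(1)$ to the expectation of (5). Consequently,

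$$\mathbb E\Big(\int\mathsf F(g_{\nu_z})\,dz-\frac{|\nu|}a\Big)_+\le\varepsilon'+o(1).$$

Average over the $n$ coordinates, use convexity of the positive part, and let $\varepsilon'\downarrow0$. This proves (12). ∎

### B.5 Proof of Corollary 5

By (11), each fixed moment of $1/\mathsf N_\pi(\theta)$ is bounded for large $n$. Since $q>2/(\gamma-1)$, Hölder's inequality shows that the integrand defining $\mathsf S_\pi$ is uniformly integrable. Thus $\mathsf S_\pi\to\sigma_*^{-2}$, and Theorem 4 gives the bound on $\mathsf J_\pi$.

Let $\Omega=\mathbb E\,\theta\theta^\top$. Since $q>2$, we have $\operatorname{Tr}\Omega\to V$. The variable $\mathsf V_\pi=n^{-1}\operatorname{Tr}(X\Omega X^\top)$ has mean $\operatorname{Tr}\Omega$ and variance at most $2(\operatorname{Tr}\Omega)^2/n$, so $\mathsf V_\pi\to V$.

If $N=V$, the prior $\mathsf N(0,VI_d/d)$ attains the bound by (F4). If $N<V$, use Proposition 10. ∎

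## C Proofs for Section 3

### C.1 Proof of Proposition 7

Let $f_0$ be the density of $\xi_1$. Then $\int f^2=(\sqrt d\,\|f_0\|_2^2)^d$, and Jensen's inequality gives $\mathbb E\|\theta\|^q\le\mathbb E|\xi_1|^q$. So Assumption A holds.

Finite variance and $f_0\in L^2$ imply that $\log f_0(\xi_1)$ is integrable. The law of large numbers gives $\|\theta\|^2\to V$ and

$$\mathsf N_\pi(\theta)=\frac1{2\pi e}\exp\Big(-\frac2d\sum_j\log f_0(\xi_j)\Big)\to N.$$

Apply Corollary 5. ∎

### C.2 Proof of Proposition 8

For a centered log-concave density, the slicing theorem states that $f(0)^{1/d}(\det\operatorname{Cov}\theta)^{1/(2d)}\le C$ (Klartag and Lehec, 2025, Eqs. (5)–(6)). Also $\|f\|_\infty\le e^df(0)$ (Fradelizi, 1997). Hence $\|f\|_\infty\le(Cd)^{d/2}$ and $1/\mathsf N_\pi(\theta)\le C$.

Moreover, $\mathbb E\|\theta\|^q\le(Cq)^q$ for all $q\ge2$ (Borell, 1974), and $\|\theta\|\to1$ in probability (Klartag, 2007). Thus Assumption A holds and

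$$\limsup_n\mathsf S_\pi\le\frac\gamma{\gamma-1}\,C^{\gamma/(\gamma-1)}.$$

As in Appendix B.5, $\mathsf V_\pi\to1$. Theorem 4 and (4) complete the proof. ∎

### C.3 Proof of Proposition 9

We have

$$\mathbb E\,e^{-(\xi_1-\xi_2)^2/r^2}=\int_0^\infty e^{-u}\,\mathbb P\big(|\xi_1-\xi_2|\le r\sqrt u\big)\,du\le(r/\rho_0)^\alpha,$$

because $\Gamma(1+\alpha/2)\le1$. Chernoff's bound gives $\mathbb P(\|\theta-\theta'\|\le r)\le e^d(r/\rho_0)^{\alpha d}$. Apply Corollary 2 with $L=1$, $s=\alpha d$ and $\rho=\rho_0e^{-1/\alpha}$. ∎

### C.4 Proof of Proposition 10

**Part I: Choosing the centers.** Draw the $c_i$ independently from $\mathsf N(0,(V-a)I_d/d)$, and let $I$ be the mixture label. Conditionally on $X$, the observation $\sqrt d\,(XX^\top)^{-1/2}X\theta$ is the channel in (F5) with $b=V-a$. Let $\hat I$ be the nearest-codeword decoder.

By (F5) and a diagonal argument, we can arrange that $n^{-1}\log M\to\frac12\log(V/a)$ while the average error probability tends to zero. Fix an admissible $q$. By Markov's inequality, some deterministic choice of centers satisfies all three conditions

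$$\mathbb P(\hat I\ne I)\to0,\qquad\frac1M\sum_i\big|\|c_i\|^2-(V-a)\big|\to0,\qquad\frac1M\sum_i\|c_i\|^q=O(1).$$

The probability here includes $X$. Since $f\le(d/2\pi a)^{d/2}$, Assumption A holds. Also $\|\theta\|^2\to V$ in probability.

**Part II: Entropy.** Put $P_i=\mathbb P(I=i\mid\theta)$. The decoder uses only $\theta$ and the independent matrix $X$, so $\mathbb E\max_iP_i\to1$. It follows that $\mathbb EP_I=\mathbb E\sum_iP_i^2\to1$.

Bayes' rule gives $f(\theta)=\phi_{a/d}(\theta-c_I)/(MP_I)$. Since $\|\theta-c_I\|^2\to a$, we obtain

$$\mathsf N_\pi(\theta)=a\,M^{2/d}(1+o_P(1))\to a(V/a)^{1/\gamma}=N.$$

**Part III: Fisher information.** Let $R=aXX^\top/d$ and $u_i=-R^{-1}X(\theta-c_i)$. The score of the mixture is $\mathbb E[u_I\mid X,X\theta]$. Conditional expectation is the best mean-square approximation, so

$$0\le\operatorname{Tr}R^{-1}-n\mathsf J_\pi\le\mathbb E\big[\|u_I-u_{\hat I}\|^2\mid X\big].$$

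The decoder minimizes $\|R^{1/2}u_i\|$, and $\|R^{1/2}u_I\|^2\sim\chi_n^2$ given $X$. By Cauchy–Schwarz, the right side is at most

$$4\|R^{-1}\|\,(n+1)\,\mathbb P(\hat I\ne I\mid X)^{1/2}=o_P(n).$$

Now (F4) gives $\mathsf J_\pi\to\gamma/((\gamma-1)a)$. ∎

## D Proofs for Section 4

We use the convention $\hat g(\xi)=\int e^{i\xi y}g(y)\,dy$.

### D.1 Proof of Lemma 11

By scaling, take $L=1$. Write $g=g_\nu$ and $G(y)=e^yg(y)$. Since $g'^2/g\le2e^{-y}(G'^2/G+G)$, Lemma 14 gives, for $T\ge0$ and $0<\ell\le\infty$,

$$\int_T^\infty\frac{g'^2}g\le C\int_T^\infty e^{-y}\big[(1+\ell^{-2})G+\mathcal M_\ell G''\big]\,dy.\tag{15}$$

By the symmetry $x\mapsto-x$, the integral of $g'^2/g$ over $(-\infty,-T]$ has the same law as the left side.

We have $\hat G(\xi)=e^{t(1+i\xi)^2/2}\int e^{(1+i\xi)x^\top\theta}\,\nu(d\theta)$. Computing Gaussian expectations, with $t\le1$ and $\|\theta+\theta'\|\le2$, gives

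$$\mathbb E\int G\le e|\nu|,\qquad\mathbb E|\hat G(\xi)|^2\le e^3\iint e^{-\xi^2D^2/2}\,d\nu\,d\nu.\tag{16}$$

Choose $\ell^2=r^2/(4\log(e/r))$. Fix an even Schwartz function $\psi$ with $0\le\hat\psi\le1$ and $\hat\psi=1$ on $[-1,1]$. Set $\psi_\ell=\ell^{-1}\psi(\cdot/\ell)$, and split $G=G_0+G_1$ with $G_0=G*\psi_\ell$.

For the low frequencies, put $\psi^*(y)=\sup_{|h|\le\ell}|\psi_\ell''(y+h)|$. Then $\mathcal M_\ell G_0''\le2G*\psi^*$ and $\int\psi^*=C\ell^{-2}$. Hence

$$\mathbb E\int\mathcal M_\ell G_0''\le C\ell^{-2}|\nu|.$$

For the high frequencies, Cauchy–Schwarz and the maximal theorem give $\int_0^\infty e^{-y}\mathcal M_\ell G_1''\le C\|G_1''\|_2$. By Plancherel's theorem and (16),

$$\mathbb E\|G_1''\|_2^2\le C\iint\int_{|\xi|>1/\ell}\xi^4e^{-\xi^2D^2/2}\,d\xi\,d\nu\,d\nu\le C\iint D^{-5}e^{-D^2/(4\ell^2)}\,d\nu\,d\nu.$$

On $\{D\ge r\}$, the last integrand is at most $r^{-4}$. So $\mathbb E\|G_1''\|_2^2\le C(|\nu|^2r^{-4}+K_r(\nu))$. Substituting both bounds into (15) with $T=0$ proves the lemma. ∎

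### D.2 Proof of Lemma 12

Again take $L=1$. It suffices to consider any sequence of instances $(d,t,\mu)$ with $\delta\to0$ and to show that $\mathbb E(\mathsf F(g)-1/a)_+\to0$, where $g=g_\mu$. Once $\delta<1$, the hypothesis forces $a\le1$. Fix $0<a'<a$, and put $\eta=\sqrt{a-a'}$.

**Part I: A comparison Gaussian mixture.** Choose integers $k\to\infty$ so slowly that $(3/\eta)^k\delta\to0$. Let $\Omega=\int\theta\theta^\top d\mu$. Let $P$ project onto its top $\min\{k,d\}$ eigenvectors, and put $Q=I-P$. Since $\operatorname{Tr}\Omega\le1$, we have $\operatorname{Tr}((Q\Omega Q)^2)\le1/k$.

The unit ball in the range of $P$ has an $\eta$-net of at most $(3/\eta)^k$ points. Every $\theta$ in the support with $\|Q\theta\|^2<a'$ lies in $\mathbb B(c,\sqrt a)$ for some net point $c$. Therefore

$$\mu(\|Q\theta\|^2<a')\le(3/\eta)^k\delta\to0.\tag{17}$$

Define

$$\tilde g(y)=\int\phi_{v(\theta)}(y-x^\top P\theta)\,\mu(d\theta),\qquad v(\theta)=\max\{\|Q\theta\|^2+t,\ a'\}\in[a',2].$$

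By (F1), $\mathsf F(\tilde g)\le1/a'$.

**Part II: Approximation in $C^1$.** A Gaussian calculation gives

$$\mathbb E\big|\hat g(\xi)-\mathbb E[\hat g(\xi)\mid Px]\big|^2=e^{-t\xi^2}\iint e^{-\xi^2\|P(\theta-\theta')\|^2/2}\Big(e^{-\xi^2\|Q(\theta-\theta')\|^2/2}-e^{-\xi^2(\|Q\theta\|^2+\|Q\theta'\|^2)/2}\Big)d\mu\,d\mu.$$

Since $e^{-u}$ is $1$-Lipschitz on $[0,\infty)$, this is at most

$$\xi^2\iint|\theta^\top Q\theta'|\,d\mu\,d\mu\le\xi^2\big(\operatorname{Tr}((Q\Omega Q)^2)\big)^{1/2}\le\xi^2k^{-1/2}.$$

The conditional mean $\mathbb E[\hat g(\xi)\mid Px]$ differs from $\hat{\tilde g}(\xi)$ by at most the probability in (17). So $\mathbb E|\hat g-\hat{\tilde g}|\to0$ uniformly on bounded sets of frequencies.

For large frequencies, $\mathbb E|\hat g(\xi)|^2=\iint e^{-\xi^2D^2/2}\,d\mu\,d\mu$ implies $\mathbb E\|g''\|_2^2\le CK$. By Cauchy–Schwarz, for $\Xi\ge1$,

$$\mathbb E\int_{|\xi|>\Xi}(1+|\xi|)\,|\hat g(\xi)|\,d\xi\le C\sqrt{K/\Xi}.$$

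Also $|\hat{\tilde g}(\xi)|\le e^{-a'\xi^2/2}$. Fourier inversion now gives

$$\mathbb E\big[\|g-\tilde g\|_\infty+\|g'-\tilde g'\|_\infty\big]\to0.\tag{18}$$

**Part III: Passing to Fisher information.** Fix $T>0$. By Jensen's inequality,

$$\inf_{|y|\le T}\tilde g(y)\ge\frac1{\sqrt{4\pi}}\exp\Big(-\frac{T^2+\int(x^\top P\theta)^2\,d\mu}{a'}\Big).$$

The integral in the exponent has expectation at most one. Thus $\sup_{|y|\le T}1/\tilde g(y)=O_P(1)$. Since also $\|\tilde g'\|_\infty\le C/a'$, (18) implies

$$\int_{-T}^T\frac{g'^2}g=\int_{-T}^T\frac{\tilde g'^2}{\tilde g}+o_P(1)\le\frac1{a'}+o_P(1).$$

By Lemma 14 with $\ell=\infty$, the left side is at most $C\sqrt T\,\|g''\|_2$. It is therefore bounded in $L^2$, and

$$\mathbb E\Big(\int_{-T}^T\frac{g'^2}g-\frac1{a'}\Big)_+\to0.$$

Finally, (15) with $\ell=\infty$, (16) and the maximal theorem give

$$\mathbb E\int_{|y|>T}\frac{g'^2}g\le Ce^{-T}(1+\sqrt K).$$

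Let $T\to\infty$ and then $a'\uparrow a$. ∎

### D.3 Proof of Lemma 13

Let $W(z)=\exp(\|z\|^2/(8L^2))$, so that $\int W^{-1}dz=(8\pi L^2)^{(n-1)/2}$. By Cauchy–Schwarz,

$$\Big(\mathbb E\int\sqrt{K_r(\nu_z)}\,dz\Big)^2\le(8\pi L^2)^{(n-1)/2}\ \mathbb E\int W(z)K_r(\nu_z)\,dz.\tag{19}$$

Expand $K_r(\nu_z)$ and fix $\theta,\theta'$. The expectation and the integral over $z$ factor over the $n-1$ rows. Each factor equals

$$\int e^{y^2/(8L^2)}\,\mathbb E\big[\phi_t(y-x^\top\theta)\,\phi_t(y-x^\top\theta')\big]\,dy.$$

The inner expectation is the joint density at $(y,y)$ of $Y=x^\top\theta+\sqrt t\,\zeta$ and $Y'=x^\top\theta'+\sqrt t\,\zeta'$, where $\zeta,\zeta'$ are independent standard normals. The difference $Y-Y'$ has variance $D^2$. Given $Y=Y'$, the variable $Y$ is a centered Gaussian with variance at most $2L^2$. Each factor is therefore

$$\frac1{\sqrt{2\pi}\,D}\,\mathbb E\big[e^{Y^2/(8L^2)}\mid Y=Y'\big]\le\frac{\sqrt2}{\sqrt{2\pi}\,D}.$$

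Together with the prefactor in (19), each row contributes at most $2\sqrt2\,L/D\le3L/D$. Multiplying by the kernel $D^{-5}\mathbf 1\{D<r\}$ and integrating against $\nu\otimes\nu$ proves the lemma. ∎
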